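# On the efficiency of social learning: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rosenberg and Vieille showed that Bayesian agents who guess a binary state in sequence make finitely many mistakes in expectation exactly when $1/F$ is integrable, where $F$ is the cdf of private beliefs. Their criterion applies when all earlier guesses are observed and, for symmetric signals, when only the last one is. We give a short, self-contained proof of both statements, based on the optimality of each guess and on a Riemann sum. The proof yields explicit bounds and needs no density or tail assumption. It also shows that symmetry can be dropped for efficiency in both states, but not for efficiency in a given state.

&nbsp;

In the model of Banerjee (1992) and Bikhchandani, Hirshleifer and Welch (1992), agents take turns guessing whether the state is $L$ or $H$. Each sees a private signal and the earlier guesses. When signals can be arbitrarily precise, mistakes eventually stop (Smith and Sørensen (2000)). Their number may nevertheless have infinite expectation.

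Rosenberg and Vieille (2017, 2019), henceforth RV, determined when this happens. Let $F$ be the cdf of the probability of $H$ given one signal. If all guesses are public, the expected number of mistakes in state $L$ is finite if and only if $\int_0^1 dp/F(p)<+\infty$, and the same is true of the expected date of the first correct guess. For symmetric signals, the criterion also governs the number of mistakes when each agent sees only her predecessor.[^1]

We prove all these statements by elementary inequalities. RV follow the log-likelihood ratio of the public belief and study its asymptotics. We follow instead the probabilities of a run of identical guesses in the two states. Optimal behavior keeps these two probabilities apart, and the expected length of a wrong run is then a Riemann sum for $\int 1/F$, up to constants. To add up the runs, we bound the cost of each run in state $L$ by the probability that it starts in state $H$. This removes any need to control the belief at which a run starts.

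Several ingredients are known. Comparing an agent with one who imitates her predecessor is the improvement principle of Banerjee and Fudenberg (2004) and Acemoglu, Dahleh, Lobel and Ozdaglar (2011). Lobel, Acemoglu, Dahleh and Ozdaglar (2009) use it to obtain rates, and our upper bound for the second setup is an argument of that kind. That the public belief favors the latest guess is the overturning principle of Smith and Sørensen (2000). The decomposition into runs, and the fact that a correct run lasts forever with probability bounded away from zero, appear both in RV and in Hann-Caruthers, Martynov and Tamuz (2018).

The later work that we know of treats restricted classes of signals. Kavaler (2019) bounds both expectations under a sufficient condition on informativeness, with an added smoothness condition for the number of mistakes. Arieli, Babichenko, Müller, Pourbabaee and Tamuz (2024) study misspecified agents with power-law tails, by approximating beliefs with a differential equation. For symmetric power-law tails, Brandl, Huang and Jain (2026) show that no disclosure policy restores efficiency when the integral diverges. None of the results cited in this introduction is assumed in our proofs.

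Section 1 sets up the model. Section 2 states the results and explains the argument. Section 3 discusses symmetry and other feedbacks. The complete proof of the main results occupies Appendices A to C.

[^1]: These are Theorems 3, 4 and 5 and Proposition 1 of the 2017 version. All numbering, and all comparisons of proofs and assumptions, refer to that version. For the journal version we rely on the account of Arieli et al. (2024), according to which it also approximates the public belief in continuous time, and controls successive runs by a martingale argument.

## 1 The Model

### 1.1 Framework and notation

The state $\theta\in\{L,H\}$ is drawn uniformly, and $\mathbf P_\theta$ denotes probability given $\theta$. Agents $n=1,2,\dots$ receive signals $s_n$ that are i.i.d. given $\theta$. Agent $n$ chooses $a_n\in\{l,h\}$ so as to maximize the probability of matching the state. Besides $s_n$, she sees $(a_1,\dots,a_{n-1})$ in the first setup, and $a_{n-1}$ in the second.

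The *private belief* $q_n:=\mathbf P(\theta=H\mid s_n)$ has cdf $F$, and cdf $F_\theta$ given $\theta$. Our only standing assumption is that $q_n$ has no atoms. We write $\tilde F(p):=1-F(1-p)$ for the cdf of $1-q_n$. All cdfs equal one on $[1,+\infty)$.

Bayes' rule gives $dF_H(q)=2q\,dF(q)$ and $dF_L(q)=2(1-q)\,dF(q)$. Hence $F_L-F_H$ is non-decreasing up to $\frac12$ and non-increasing afterwards. It vanishes at $0$ and $1$, so it is non-negative. As $F_L+F_H=2F$, we have

$$F(p)\le F_L(p)\le 2F(p)\qquad\text{and}\qquad F_H(p)\le 2pF(p). \tag{1}$$

We use two constants,

$$\delta:=F_L(\tfrac12)-F_H(\tfrac12)\qquad\text{and}\qquad \rho:=1-F_L(\tfrac12).$$

Both lie in $(0,1]$, because an atomless belief with mean $\frac12$ puts positive mass on each of $(0,\frac12)$ and $(\frac12,1)$.

An *observation* of agent $n$ is an event of positive probability that specifies the guesses she sees. For agent 1, it is the sure event. Let $B$ be an observation, with $u=\mathbf P_L(B)$ and $v=\mathbf P_H(B)$. Given $\theta$, the belief $q_n$ is independent of $B$, so on $B$ the posterior odds of $H$ are $vq_n/(u(1-q_n))$. Ties have probability zero. Thus the agent guesses $h$ exactly when $q_n$ exceeds the *cutoff* $c$, where

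$$c=\frac{u}{u+v}\qquad\text{and}\qquad \mathbf P_\theta(B,\ a_n=h)=\mathbf P_\theta(B)\,\bigl(1-F_\theta(c)\bigr). \tag{2}$$

### 1.2 Efficiency notions

Let $\tau$ be the date of the first correct guess and $N$ the number of wrong guesses, so that $\tau-1\le N$. Learning is *efficient in state $\theta$* if $\mathbf E_\theta[N]<+\infty$. With the convention $1/0=+\infty$, set

$$I:=\int_0^1\frac{dp}{F(p)}\qquad\text{and}\qquad \tilde I:=\int_0^1\frac{dp}{\tilde F(p)}.$$

We state the theorems for state $L$. Relabeling the states exchanges $I$ and $\tilde I$, and gives the versions for state $H$.

## 2 Main results

### 2.1 Observational learning

**Theorem 1** *Suppose that every agent sees all earlier guesses. Then*

$$\frac{\delta\rho}{2}\,I\;\le\;\mathbf E_L[\tau]-1\;\le\;\mathbf E_L[N]\;\le\;\frac{2}{\delta}\,I .$$

*In particular, $\mathbf E_L[\tau]<+\infty\iff \mathbf E_L[N]<+\infty\iff I<+\infty$.*

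This contains Theorems 3 and 4 of RV. They assume a continuous density and a bound $F(p)\le Cp^\alpha$ near zero, with a similar bound on $\tilde F$. To pass from $\tau$ to $N$, they also require the density to behave like a power at both endpoints, which is their condition (A1). Theorem 1 needs none of these assumptions.

### 2.2 Social learning

Signals are *symmetric* if $\tilde F=F$. This is condition (A2) of RV.

**Theorem 2** *Suppose that every agent sees only the previous guess. Then*

$$\frac{\delta\rho}{2}\,I\;\le\;\mathbf E_L[N]\;\le\;32\,(I+\tilde I).$$

*In particular, if signals are symmetric, $\mathbf E_L[N]<+\infty\iff I<+\infty$.*

Theorem 5 of RV is the last assertion, with $I$ replaced by $J:=\int_0^1 p\,\bigl(\int_0^pF\bigr)^{-1}dp$. As they observe, the two forms are equivalent: the inequalities $\frac p2F(\frac p2)\le\int_0^pF\le pF(p)$ give $I\le J\le 4I$.

Applying the two theorems in each state, we obtain the equivalence of the two setups without symmetry.

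**Corollary 3** *In either setup, learning is efficient in both states if and only if $I+\tilde I<+\infty$.*

### 2.3 Heuristics

This subsection is a guide to the proofs, which do not depend on it.

Suppose that guesses are public. Let $u_n$ and $v_n$ be the probabilities, in states $L$ and $H$, that the first $n$ agents all guess $h$. Then $\mathbf E_L[\tau]=1+\sum_{n\ge1} u_n$. An agent ends the run only when she finds $L$ more likely than $H$, so she removes more mass from $u_n$ than from $v_n$. Hence $v_n-u_n\ge v_1-u_1=\delta$, and the cutoff $c_n=u_n/(u_n+v_n)$ is within a constant factor of $u_n$. By (2),

$$\sum_n u_n=\sum_n\frac{u_n-u_{n+1}}{F_L(c_n)},$$

which is a Riemann sum for $\int 1/F$, up to constants. This replaces the infinite-product estimate, the time change and the expansions in Lemmas 3 to 7 of RV.

A later run of $h$'s may start at an extreme belief, and then last very long in state $L$. RV use (A1) to rule this out. We allow it, because such a start is correspondingly unlikely in state $L$. The same Riemann sum shows that a run starting at history $w$ contributes at most $2I\,\mathbf P_H(w)$ to $\mathbf E_L[N]$. In state $H$, every run of $h$'s is permanent with probability at least $\delta$, so these weights $\mathbf P_H(w)$ add up to at most $1/\delta$. This replaces all of Appendix B.2 of RV.

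When only the previous guess is seen, the lower bound comes from the same lemma as in the public case. The upper bound comes from the Riemann sum once more, now applied to the error probabilities.

## 3 Further results

### 3.1 Asymmetric signals

One may ask whether the two setups are equivalent state by state for every $F$. They are not, so the term $\tilde I$ cannot be removed from Theorem 2.

**Proposition 1** *Let private beliefs have density $f(p)=(1-p)\left(\frac38p^{-1/2}+36p^7\right)$. Then learning is efficient in state $L$ if all guesses are public, and inefficient in state $L$ if only the previous guess is seen.*

Here mistakes in state $H$ die out slowly, so an observed $l$ is weak evidence. It is therefore overturned too often in state $L$.

### 3.2 Intermediate feedbacks

The proof of the upper bound in Theorem 2 requires only that each agent can condition on the previous guess. The bound therefore remains valid when agents see, in addition, any other subset of the earlier guesses.

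## A Three lemmas

The first lemma is the Riemann sum comparison. The other two hold in both setups.

**Lemma 1** *Let $G:[0,+\infty)\to[0,+\infty)$ be non-decreasing, and let $(x_n)$ be a non-negative sequence with first term $\bar x$.*

*(i) If $x_n-x_{n+1}\ge x_nG(x_n)$ for all $n$, then $\sum_n x_n\le\int_0^{\bar x}dx/G(x)$.*

*(ii) If $x_n-x_{n+1}\le x_nG(x_{n+1})$ for all $n$, then $\sum_n x_n\ge\int_0^{\bar x}dx/G(x)$.*

**Proof.** (i) The sequence is non-increasing. We may assume that the integral is finite, so that $G>0$ on $(0,\bar x]$. Whenever $x_n>0$,

$$x_n\le\frac{x_n-x_{n+1}}{G(x_n)}\le\int_{x_{n+1}}^{x_n}\frac{dx}{G(x)}.$$

Summing over $n$ gives the claim.

(ii) We may assume that the sum is finite, so that $x_n\to0$. Whenever $x_{n+1}<x_n$, the hypothesis forces $G(x_{n+1})>0$, and

$$x_n\ge\frac{x_n-x_{n+1}}{G(x_{n+1})}\ge\int_{x_{n+1}}^{x_n}\frac{dx}{G(x)}.$$

Since $x_n\to 0$, these intervals $(x_{n+1},x_n]$ cover $(0,\bar x]$. Summing over them gives the claim. ■

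**Lemma 2** *Let $B$ be an observation of agent $n$. Let $u,v$ be the probabilities of $B$ in states $L,H$, and let $u',v'$ be those of $B\cap\{a_n=h\}$. Then $u'\le v'$. If moreover $u\le v$, then*

$$v'-u'\ge\max(v-u,\ \delta v).$$

**Proof.** Let $c=u/(u+v)$. The function

$$g(t):=v\bigl(1-F_H(t)\bigr)-u\bigl(1-F_L(t)\bigr)=2(u+v)\int_t^1(q-c)\,dF(q)$$

is maximal at $t=c$, and $g(c)=v'-u'$ by (2). Compare with $g(1)=0$, with $g(0)=v-u$, and with $g(\frac12)=\delta v+\rho(v-u)$. ■

**Lemma 3** *For each $n\ge1$, let $B_n$ be an observation of agent $n+1$, with $B_1=\{a_1=h\}$. Assume that, for all $n$,*

$$B_n\cap\{a_{n+1}=h\}\subseteq B_{n+1}\qquad\text{and}\qquad \mathbf P_H(B_n)-\mathbf P_L(B_n)\ge\delta .$$

*Then $\sum_{n\ge1}\mathbf P_L(B_n)\ge\frac{\delta\rho}{2}I$.*

**Proof.** Set $x_n:=\mathbf P_L(B_n)$, so that $x_1=\rho$. By the second hypothesis, the cutoff $c_n$ used on $B_n$ satisfies $c_n\le\frac12$ and $c_n\le x_n/\delta$. By the first hypothesis and (2),

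$$x_{n+1}\ge x_n\bigl(1-F_L(c_n)\bigr)\ge\rho x_n .$$

Hence $c_n\le x_{n+1}/(\delta\rho)$, and (1) gives

$$x_n-x_{n+1}\le x_nF_L(c_n)\le 2x_nF\!\left(\frac{x_{n+1}}{\delta\rho}\right).$$

Lemma 1(ii), with $G(x)=2F(x/(\delta\rho))$, yields $\sum_n x_n\ge\frac{\delta\rho}{2}\int_0^{1/\delta}dp/F(p)\ge\frac{\delta\rho}{2}I$. ■

## B Public guesses: Proof of Theorem 1

A *history* is a finite string $w$ of guesses, identified with the event that play begins with $w$. We write $wh^k$ for $w$ followed by $k$ guesses $h$, where $0\le k\le\infty$.

Fix a history $w$ of positive probability that is empty or ends with $h$. Set $u_k:=\mathbf P_L(wh^k)$ and $v_k:=\mathbf P_H(wh^k)$. We have $u_0\le v_0$, trivially if $w$ is empty and by the first part of Lemma 2 otherwise. In particular $v_0>0$. The second part of Lemma 2 gives $v_1-u_1\ge\delta v_0$, and then, by induction,

$$v_k-u_k\ge\delta v_0\qquad\text{for all }k\ge1. \tag{3}$$

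**Lower bound.** Take $w$ empty, so that $v_0=1$. By (3), the events $B_n=\{a_1=\dots=a_n=h\}$ satisfy the hypotheses of Lemma 3. Therefore

$$\mathbf E_L[N]\ge\mathbf E_L[\tau]-1=\sum_{n\ge1}\mathbf P_L(B_n)\ge\frac{\delta\rho}{2}I .$$

**Upper bound.** For any $w$ as above, set $x_k:=u_k/v_0\le1$. Since $u_k\le v_k\le v_0$, the cutoff $c_k=u_k/(u_k+v_k)$ is at least $x_k/2$. By (2) and (1),

$$x_k-x_{k+1}=x_kF_L(c_k)\ge x_kF(x_k/2).$$

Lemma 1(i) gives $\sum_{k\ge0}x_k\le\int_0^1dx/F(x/2)\le2I$. Letting $k\to\infty$ in (3) gives $\mathbf P_H(wh^\infty)\ge\delta\,\mathbf P_H(w)$. Together,

$$\sum_{k\ge0}\mathbf P_L(wh^k)\;\le\;2I\,\mathbf P_H(w)\;\le\;\frac{2I}{\delta}\,\mathbf P_H(wh^\infty). \tag{4}$$

Let $W$ be the set of histories of positive probability whose last guess opens a run of $h$'s: either $w=h$, or $w$ ends with $lh$. Every history of positive probability that ends with $h$ equals $wh^k$ for exactly one $w\in W$ and one integer $k\ge0$. The events $wh^\infty$, for $w\in W$, are pairwise disjoint, because at most one run lasts forever. Summing (4) over $W$, we get

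$$\mathbf E_L[N]=\sum_{w\in W}\sum_{k\ge0}\mathbf P_L(wh^k)\le\frac{2I}{\delta}\sum_{w\in W}\mathbf P_H(wh^\infty)\le\frac{2I}{\delta}.\qquad\blacksquare$$

## C Only the previous guess is seen: Proof of Theorem 2

Set $x_n:=\mathbf P_L(a_n=h)$ and $y_n:=\mathbf P_H(a_n=l)$. Agent $n$ errs with probability $e_n:=\frac12(x_n+y_n)$.

**Lower bound.** By following her signal alone, agent $n$ would err with probability $\frac12(1-\delta)$. Since she acts optimally,

$$\mathbf P_H(a_n=h)-\mathbf P_L(a_n=h)=1-x_n-y_n\ge\delta. \tag{5}$$

Lemma 3 thus applies to $B_n=\{a_n=h\}$, and gives $\mathbf E_L[N]=\sum_n x_n\ge\frac{\delta\rho}{2}I$.

**Upper bound.** Fix $n$ and set $t:=e_n/4$. Suppose first that $x_n\ge e_n$. Agent $n+1$ could repeat $a_n$, except for replacing $h$ by $l$ when $q_{n+1}\le t$. She does at least as well as this rule, so by (1),

$$e_n-e_{n+1}\ge\tfrac12\bigl(x_nF_L(t)-(1-y_n)F_H(t)\bigr)\ge\tfrac12(e_n-2t)F(t)=\frac{e_n}{4}F\!\left(\frac{e_n}{4}\right).$$

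Otherwise $y_n\ge e_n$, and exchanging the states gives the same bound with $\tilde F$ in place of $F$. So Lemma 1(i) applies to $(e_n)$, with $G(x)=\frac14\min\{F(x/4),\tilde F(x/4)\}$. Therefore

$$\mathbf E_L[N]\le2\sum_ne_n\le32\int_0^{1}\frac{dp}{\min\{F(p),\tilde F(p)\}}\le32\,(I+\tilde I).\qquad\blacksquare$$

## D Asymmetric signals: Proof of Proposition 1

The density $f$ is the equal mixture of the Beta$(\frac12,2)$ and Beta$(8,2)$ densities, whose means are $\frac15$ and $\frac45$. It has mean $\frac12$, so it is the density of private beliefs when signals have density $2sf(s)$ in state $H$ and $2(1-s)f(s)$ in state $L$. On $(0,1]$, up to factors bounded above and away from zero,

$$F(p)\asymp p^{1/2},\qquad 1-F_H(1-p)\asymp p^2,\qquad 1-F_L(1-p)\asymp p^3. \tag{6}$$

Thus $I<+\infty$, and Theorem 1 gives the first claim.

Now suppose that only the previous guess is seen, and keep the notation of Appendix C. Agent $n+1$ uses the cutoff $c_n=x_n/(1+x_n-y_n)$ after $h$. After $l$ she uses the cutoff $1-d_n$, where $d_n=y_n/(1-x_n+y_n)$. By (5),

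$$c_n\le x_n/\delta\qquad\text{and}\qquad y_n/2\le d_n\le\min(\tfrac12,\ y_n/\delta).$$

Below, $C_1,\dots,C_5$ are positive constants.

We first bound $y_n$ from below. We have $y_1=F_H(\frac12)>0$ and $y_{n+1}\ge y_n(1-\eta_n)$, where $\eta_n:=1-F_H(1-d_n)$. Here $\eta_n\le1-F_H(\frac12)<1$, and $\eta_n\le C_1y_n^2$ by (6). Hence

$$y_{n+1}^{-2}\le y_n^{-2}(1-\eta_n)^{-2}\le y_n^{-2}+C_2,$$

so that $y_n\ge C_3n^{-1/2}$.

Next, $1-x_n\ge\delta$ by (5). Using (1), (2) and (6), we obtain

$$x_{n+1}=x_n\bigl(1-F_L(c_n)\bigr)+(1-x_n)\bigl(1-F_L(1-d_n)\bigr)\ge x_n-C_4x_n^{3/2}+C_5n^{-3/2}. \tag{7}$$

Choose $\varepsilon\in(0,1]$ with $C_4\varepsilon^{3/2}\le C_5$. If $x_n\le\varepsilon/n$, then $x_{n+1}\ge x_n$ by (7). If $x_n>\varepsilon/n$, then $x_{n+1}\ge\rho x_n>\rho\varepsilon/n$, as in the proof of Lemma 3. Since $x_1=\rho$, induction gives $x_n\ge\rho\varepsilon/n$ for all $n$. Hence $\mathbf E_L[N]=\sum_nx_n=+\infty$. ■
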